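# Canonical Polyadic Decomposition with a Vandermonde Factor: The Sharp Uniqueness Threshold for Constrained Generators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen and De Lathauwer proved that a decomposition of a complex $I\times J\times K$ tensor into $R$ rank-1 terms, with a Vandermonde first factor, is generically unique if $\lceil R/J\rceil+\lceil R/K\rceil\le I$. We determine the threshold that replaces this bound when the vector of generators is known to lie in a semialgebraic set of real dimension $\gamma$. It involves an explicit integer $d$, which vanishes exactly when their bound holds. For any distinct generators in the set and generic remaining factors, the decomposition is unique within the constrained model if $d=0$ or $\gamma<2(R-d)$. It is generically not unique if $\gamma>2(R-d)$. For unit-modulus generators we also settle the case of equality, which gives a necessary and sufficient condition for generic uniqueness in every format. A deterministic condition and a linear algebra algorithm cover part of the new unit-modulus range.**

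***Index Terms*—tensor, canonical polyadic decomposition, Vandermonde matrix, identifiability, partial realization, uniform linear array, OFDM.**

## I. Introduction

The Canonical Polyadic Decomposition (CPD) expresses a tensor as a shortest sum of rank-1 terms. In array processing and wireless communication one factor matrix is often Vandermonde, and uniqueness of the decomposition determines how many signals can be separated. The standard uniqueness condition for this model is due to Sørensen and De Lathauwer [1], who relaxed a condition of Sidiropoulos and Liu [2]. It remains the condition used in recent work [3], [4].

That condition treats the generators of the Vandermonde matrix as arbitrary complex numbers. Usually more is known. In every application in [1] the generators have modulus one, and in the OFDM application they are determined by one frequency offset per user. We determine how many additional terms such knowledge allows. Apart from one borderline value, only the dimension of the constraint set matters. The threshold can lie well below the parameter count, and without a constraint it is exactly the generic bound of [1].

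Section II defines the model and reviews earlier results and tools. Subsection III-A proves the main theorem. Subsection III-B gives a deterministic condition and an algorithm, and Subsection III-C completes the classification for unit-modulus generators. Section IV gives applications, and Section V concludes.

### A. Notation

We write $\circ$ for the outer product, $\odot$ for the Khatri-Rao product, $\mathrm{Col}$ for the column space, $e_j$ for the unit vectors and $\mathbb T$ for the unit circle. Primes denote derivatives. Estimates $O(x^{-l})$ refer to $x\to\infty$. A property is *generic* if it holds outside a Lebesgue null set.

A *semialgebraic* set is a finite union of sets defined by polynomial equations and inequalities in the real and imaginary parts of the coordinates. Its dimension is always the real dimension. We use the following standard facts [5].

- Sets defined by first-order formulas over $\mathbb R$ are semialgebraic, as are loci on which the fibers of a semialgebraic map have a given dimension.
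- A semialgebraic set is a finite union of smooth semialgebraic manifolds.
- A semialgebraic map does not increase dimension, and preserves it if its fibers are finite.
- The image of a smooth semialgebraic map has dimension equal to the maximal rank of its differential.

## II. CPD with a Vandermonde Factor and Constrained Generators

Let $I\ge2$ and $v(x)=[1,x,\dots,x^{I-1}]^T$. We consider

$$\mathcal X=\sum_{r=1}^R v(z_r)\circ b_r\circ c_r,\qquad b_r\in\mathbb C^J,\quad c_r\in\mathbb C^K. \tag{1}$$

Put $z=(z_1,\dots,z_R)$, $Z=\mathrm{diag}(z)$, $B=[b_1,\dots,b_R]$ and $C=[c_1,\dots,c_R]$. The slices of $\mathcal X$ are $X_l=BZ^lC^T$, $0\le l<I$.

Let $z\in\Gamma\subseteq\mathbb C^R$. A *$\Gamma$-decomposition* is any expression $\mathcal X=\sum_{s=1}^R v(\hat z_s)\circ\hat b_s\circ\hat c_s$ with $\hat z\in\Gamma$. It may have zero terms or repeated generators. We identify it with (1) if the pairs $(\hat z_s,\hat b_s\hat c_s^T)$ are a permutation of the pairs $(z_r,b_rc_r^T)$. We call (1) *$\Gamma$-unique* if it is the only $\Gamma$-decomposition.

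For $1\le j\le J$, let $\alpha_j$ count the integers in $\{1,\dots,R\}$ that are congruent to $j$ modulo $J$. Then $\alpha_1=\lceil R/J\rceil$. The first $p=R-(\alpha_1-1)J$ of the $\alpha_j$ equal $\alpha_1$, and the others equal $\alpha_1-1$. Define $\beta_k$ and $q$ in the same way from $K$. Set $n_{jk}=\max(\alpha_j+\beta_k-I,0)$ and

$$d=d(R)=\sum_{j,k}n_{jk}=\begin{cases}0,&\alpha_1+\beta_1\le I,\\ pq,&\alpha_1+\beta_1=I+1,\\ R(J+K)-IJK,&\alpha_1+\beta_1\ge I+2.\end{cases} \tag{2}$$

### A. Existing Uniqueness Results

Let $A^{(m)}$ be the Vandermonde matrix with $m$ rows and generators $z$. Write $B_m=A^{(m)}\odot B$ and $C_n=A^{(n)}\odot C$. Thus $B_m$ stacks $B,BZ,\dots,BZ^{m-1}$.

**Theorem II.1** ([1, Theorem III.2 and Corollary III.3]). *If the generators are distinct and $B_{m-1}$ and $C_n$ have rank $R$ for some $m+n=I+1$, then (1) is $\mathbb C^R$-unique. Generically, such $m,n$ exist if and only if*

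$$\lceil R/J\rceil+\lceil R/K\rceil\le I. \tag{3}$$

Condition (3) says that $d=0$.

Unit modulus has been exploited in related models. In the matrix case $J=1$, Wax and Ziskind [6] obtained the almost sure bound $R<2IK/(2K+1)$ by a dimension argument. Dimension arguments for other structured matrix factorizations appear in [7], [8]. Forward-backward smoothing [9] and its multidimensional form [10] use the conjugate symmetry of undamped exponentials. The columns of $A^{(m)}\odot B$ lack this symmetry when $B$ is unstructured and $J>1$.

The next two subsections adapt classical tools: partial realization theory [11], [12], which studies the non-uniqueness measured by $d$, and matrix fraction descriptions [13]. We claim no novelty for these tools, but prove the forms that we need.

### B. Spatial Smoothing

For $m,n\ge1$ with $m+n=I+1$, the block Hankel matrix $[X_{k+l}]_{0\le k<m,\,0\le l<n}$ equals $B_mC_n^T$. Define

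$$\mathsf N=\{N\in\mathbb C^{R\times R}: B_{m-1}N=0,\ NC_{n-1}^T=0\}.$$

**Lemma II.2.** *Let the generators be distinct and let $B_m$ and $C_n$ have rank $R$. For every $\mathbb C^R$-decomposition there are $N\in\mathsf N$ and a nonsingular $T$ such that*

$$\hat B=BT,\qquad \hat C^T=T^{-1}C^T,\qquad \hat Z=T^{-1}(Z+N)T.$$

*If $N=0$, the decomposition coincides with (1).*

*Proof:* The Hankel matrix has rank $R$. Hence any factorization $\tilde B\tilde C^T$ of it with $R$ columns has $\tilde B=B_mT$ and $\tilde C^T=T^{-1}C_n^T$. Let underlining and overlining delete the last and the first block row, respectively. By substitution, the solutions of

$$\underline{\tilde B}\,Y=\overline{\tilde B},\qquad Y\underline{\tilde C}^{\,T}=\overline{\tilde C}^{\,T} \tag{4}$$

are exactly the matrices $Y=T^{-1}(Z+N)T$ with $N\in\mathsf N$. For the factorization $\hat B_m\hat C_n^T$, one solution is $\hat Z$. If $N=0$, then $T\hat Z=ZT$, so $T$ is a scaled permutation matrix. ∎

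Given distinct generators, we call $B$ *regular* if the first $R$ rows of the stack $B,BZ,BZ^2,\dots$ are independent. Equivalently, $g\mapsto(g(z_r)^Tb_r)_{r=1}^R$ is a bijection from the polynomial vectors with $\deg g_j<\alpha_j$ onto $\mathbb C^R$. Regularity of $C$ is defined likewise.

For *every* choice of distinct generators, a generic $B$ is regular. Indeed, taking $b_r=e_j$ for $r\equiv j \pmod J$ reduces the condition to $J$ scalar interpolation problems. A regular $B$ has nonzero columns and satisfies $\operatorname{rank}B_m=\min(mJ,R)$. If $d=0$ and both factors are regular, the choice $n=\beta_1$ gives $\mathsf N=\{0\}$. Lemma II.2 then shows that (1) is $\mathbb C^R$-unique.

### C. Matrix Fractions

A *denominator* for a regular $B$ is a $J\times J$ polynomial matrix $D(x)$ such that $D(z_r)b_r=0$ for all $r$, and $\mathrm{diag}(x^{-\alpha_j})D(x)$ has a nonsingular limit at infinity.

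Denominators exist. Take row $j$ to be $x^{\alpha_j}e_j^T-g^T$, where $g$ satisfies $\deg g_l<\alpha_l$ and is determined by the $R$ vanishing conditions. The limit is then unit lower triangular.

The polynomial $\det D$ has degree $R$ and vanishes at every $z_r$. Its zeros are therefore simple, and there are vectors $u_r$ with

$$\operatorname{Res}_{z_r}D^{-1}=b_ru_r^T,\qquad u_r^TD(z_r)=0,\qquad u_r^TD'(z_r)b_r=1. \tag{5}$$

The last identity follows by letting $x\to z_r$ in $D^{-1}Db_r=b_r$. We write $E$ for a denominator of $C$, and $w_r$ for the corresponding vectors.

**Lemma II.3.** *Let the generators be distinct. Every regular $U=[u_1,\dots,u_R]$ arises through (5) from a regular $B$ and one of its denominators.*

*Proof:* Take column $l$ of $D$ to be $x^{\alpha_l}e_l-g$, with $\deg g_j<\alpha_j$, chosen so that $u_r^TD(z_r)=0$ for all $r$. Then $\mathrm{diag}(x^{-\alpha_j})D=\mathrm{Id}+O(x^{-1})$, so $\det D=\prod_r(x-z_r)$. The residues of $D^{-1}$ thus have the form $b_ru_r^T$, with $b_r\neq0$ and $D(z_r)b_r=0$.

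Suppose that $\deg g_j<\alpha_j$ and $g(z_r)^Tb_r=0$ for all $r$. Then

$$g^TD^{-1}=g^T\big(\mathrm{Id}+O(x^{-1})\big)\,\mathrm{diag}(x^{-\alpha_j})$$

has no poles. It tends to zero because the $\alpha_j$ differ by at most one. Hence $g=0$, and $B$ is regular. ∎

Let $\mathsf M$ be the manifold of lists $(z_r,b_rc_r^T)_{r=1}^R$ with all $b_rc_r^T\ne0$. Its complex dimension is $R(J+K)$. Let $f$ map a list to the tensor (1), and let $f_*$ be its differential.

The slices $X_l$ are the first $I$ coefficients at infinity of

$$H(x)=\sum_r\frac{b_rc_r^T}{x-z_r}.$$

We identify a tangent vector of $\mathsf M$ with the corresponding variation of $H$,

$$G(x)=\sum_r\left(\frac{\xi_r\,b_rc_r^T}{(x-z_r)^2}+\frac{\dot b_rc_r^T+b_r\dot c_r^T}{x-z_r}\right), \tag{6}$$

where $\xi_r$ is the variation of $z_r$. Then $G\in\ker f_*$ if and only if $G=O(x^{-I-1})$.

Let $\mathsf F$ be the space of $J\times K$ polynomial matrices with $\deg F_{jk}<n_{jk}$. Its complex dimension is $d$.

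**Lemma II.4.** *Let the generators be distinct and let $B,C$ be regular. Then $G\mapsto F=DGE^T$ is an isomorphism from $\ker f_*$ onto $\mathsf F$, and*

$$\xi_r=u_r^TF(z_r)w_r. \tag{7}$$

*In particular, $f_*$ has complex rank $R(J+K)-d$.*

*Proof:* Since $Db_r$ and $Ec_r$ vanish at $z_r$, the matrix $F$ is polynomial for every $G$ in (6). The behavior of $D$ and $E$ at infinity gives

$$G=O(x^{-l-1})\iff \deg F_{jk}<\alpha_j+\beta_k-l\quad\text{for all }j,k.$$

For $l=0$, the degree conditions define a space of dimension $R(J+K)$. The injective map $G\mapsto F$ is therefore onto this space. Taking $l=I$ identifies the kernel. Comparing the double poles in $G=D^{-1}FE^{-T}$ gives (7). ∎

## III. New Results for Constrained Generators

### A. Uniqueness

Lemma II.4 is a local statement. To exclude distant solutions we compare the tangent spaces at two decompositions, as is customary in the study of generic identifiability [14]. The new ingredient is that a variation of a generator can be reproduced by varying only the unstructured factors of the two decompositions. The proof is an infinitesimal version of the classical device of moving a pole by a factor of degree one; see, e.g., [15].

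Consider an identity

$$\sum_{r\in\mathsf S}v(z_r)\circ b_r\circ c_r=\sum_{s\in\hat{\mathsf S}}v(\hat z_s)\circ\hat b_s\circ\hat c_s \tag{8}$$

in which the $z_r$ are distinct. For $\eta\in\mathbb C$ put

$$M(\eta)=\sum_{r:\,z_r=\eta}b_rc_r^T-\sum_{s:\,\hat z_s=\eta}\hat b_s\hat c_s^T.$$

We call $r$ *exposed* if $b_r\in\mathrm{Col}(M(z_r))$ or $c_r\in\mathrm{Col}(M(z_r)^T)$. The variations of the left side of (8) with fixed generators form the space

$$\mathsf V=\sum_{r\in\mathsf S}v(z_r)\circ\big(\mathbb C^J\circ c_r+b_r\circ\mathbb C^K\big).$$

Define $\hat{\mathsf V}$ in the same way from the right side.

**Lemma III.1.** *If $r$ is exposed, then $v'(z_r)\circ b_r\circ c_r\in\mathsf V+\hat{\mathsf V}$.*

*Proof:* By (8), $\sum_\eta g(\eta)M(\eta)=0$ for every polynomial $g$ of degree less than $I$. Apply this to the entries of $(v(x)-v(z_r))/(x-z_r)$. We obtain

$$v'(z_r)\circ M(z_r)=v(z_r)\circ\sum_{\eta\ne z_r}\frac{M(\eta)}{\eta-z_r}\;-\;\sum_{\eta\ne z_r}\frac{v(\eta)\circ M(\eta)}{\eta-z_r}.$$

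Suppose that $c_r^T=y^TM(z_r)$, and multiply every slice on the left by $b_ry^T$. The left side becomes $v'(z_r)\circ b_r\circ c_r$. The first term on the right lands in $v(z_r)\circ b_r\circ\mathbb C^K\subseteq\mathsf V$. The remaining terms become combinations of tensors $v(z_t)\circ b_r\circ c_t\in\mathsf V$ and $v(\hat z_s)\circ b_r\circ\hat c_s\in\hat{\mathsf V}$.

If instead $b_r=M(z_r)y$, multiply on the right by $yc_r^T$. ∎

**Theorem III.2.** *Let $\Gamma\subseteq\mathbb C^R$ be a nonempty semialgebraic set of dimension $\gamma$.*

*(i) Suppose that $d=0$ or*

$$\gamma<2(R-d). \tag{9}$$

*Then, for every $z\in\Gamma$ with distinct entries, (1) is $\Gamma$-unique for generic $B$ and $C$.*

*(ii) Suppose that $\gamma>2(R-d)$. Then, for every $z\in\Gamma$ outside a semialgebraic subset of smaller dimension, $\mathcal X$ has infinitely many $\Gamma$-decompositions for generic $B$ and $C$.*

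*Proof:* (i) Fix $z$. We may assume that every set of columns of $B$, and of $C$, is regular for the corresponding generators. Suppose that a second $\Gamma$-decomposition exists, and form $M$ from the two decompositions.

*Step 1: Cancellation.* Suppose that $r$ is not exposed, and let $M(z_r)=M_1M_2^T$ be a full rank factorization. The competing terms with generator $z_r$ sum to

$$b_rc_r^T-M(z_r)=[b_r,\,M_1][c_r,\,-M_2]^T.$$

This matrix has rank $1+\operatorname{rank}M(z_r)$, so there are at least that many such terms. We can therefore rewrite them, keeping their number, generator and sum, so that one of them is $b_rc_r^T$. Cancel this term from both decompositions. This does not change $M$.

Doing so for all unexposed indices leaves an identity (8) in which $|\mathsf S|=|\hat{\mathsf S}|=S$ and every $r\in\mathsf S$ is exposed.

If $S=0$, then $\hat z$ is a permutation of $z$, and $1+\operatorname{rank}M(z_r)\le1$ for all $r$. The two decompositions would then coincide. Thus $S\ge1$. An exposed index has $M(z_r)\ne0$, so the two sides of (8) are different decompositions. By Subsection II-B, $d(S)>0$. Since $d(\cdot)$ is nondecreasing, this proves (i) when $d(R)=0$.

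*Step 2: Monotonicity.* Suppose that $d(t)>0$. The indices for $t$ terms then satisfy $\alpha_j+\beta_k-I\ge-1$ for all $j,k$. Passing to $t+1$ terms increases one $\alpha_j$ and one $\beta_k$ by one. The corresponding $n_{jk}$ increases by at least one, and none decreases. Hence $d(t+1)\ge d(t)+1$, and (9) implies

$$\gamma<2\big(S-d(S)\big). \tag{10}$$

*Step 3: Dimension count.* There are finitely many pairs $(\mathsf S,\hat{\mathsf S})$, so fix one that satisfies (10). Let $\hat\Gamma$ be the projection of $\Gamma$ onto the coordinates in $\hat{\mathsf S}$. Its dimension is at most $\gamma$.

Let $\mathsf W$ be the set of all

$$\big((b_r,c_r)_{r\in\mathsf S},\ (\hat z_s,\hat b_s,\hat c_s)_{s\in\hat{\mathsf S}}\big)$$

such that (8) holds, $(\hat z_s)\in\hat\Gamma$, the two factors on the left are regular, and every $r\in\mathsf S$ is exposed. This set is semialgebraic. It suffices to show that its projection $\pi$ onto $(b_r,c_r)_{r\in\mathsf S}$ has null image.

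Partition $\hat\Gamma$ into finitely many manifolds. Partition $\mathsf W$ into finitely many manifolds, each lying over one piece of $\hat\Gamma$. If the image of $\pi$ is not null, Sard's theorem gives a piece of $\mathsf W$ and a point on it at which $\pi$ is a submersion.

Differentiate (8) along this piece at that point. Every variation of the $(b_r,c_r)$ lifts to a tangent vector of the piece. Therefore

$$\mathsf V\subseteq\hat{\mathsf V}+\Big\{\sum_s\hat\xi_s\,v'(\hat z_s)\circ\hat b_s\circ\hat c_s\Big\},$$

where $(\hat\xi_s)$ ranges over a real vector space of dimension at most $\gamma$. Each of the $S$ summands of $\hat{\mathsf V}$ has complex dimension at most $J+K-1$. Consequently

$$\dim_{\mathbb R}(\mathsf V+\hat{\mathsf V})\le2S(J+K-1)+\gamma.$$

On the other hand, Lemma III.1 shows that $\mathsf V+\hat{\mathsf V}$ contains the whole range of $f_*$ for the $S$ terms on the left of (8). By Lemma II.4,

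$$\dim_{\mathbb R}(\mathsf V+\hat{\mathsf V})\ge2S(J+K)-2d(S).$$

These two inequalities contradict (10).

(ii) By Lemma II.4, $f_*$ has complex rank $R(J+K)-d$ on a dense subset of $\mathsf M$, and hence at most that rank everywhere. Thus $\dim f(\mathsf M)=2R(J+K)-2d$.

The lists with $z\in\Gamma$ form a set $\mathsf M_\Gamma$ of dimension $\gamma+2R(J+K-1)$, which is larger. The points of $\mathsf M_\Gamma$ that lie in finite fibers of $f|_{\mathsf M_\Gamma}$ form a semialgebraic set of dimension at most $\dim f(\mathsf M)$. Its slice over $z$ can have the full dimension $2R(J+K-1)$ only for $z$ in a semialgebraic set of dimension less than $\gamma$. Over every other $z$ the slice is null. ∎

For $\Gamma=\mathbb C^R$ we have $\gamma=2R$, and the theorem says that generic uniqueness holds exactly when $d=0$. Some knowledge of the generators is therefore needed to go beyond (3) with generic $B$ and $C$. Any constraint of real codimension greater than $2d$ is enough.

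### B. A Deterministic Condition and an Algorithm

We now take $\Gamma=\mathbb T^R$. A variation $\xi_r$ is tangent to $\mathbb T$ at $z_r$ when $\mathrm{Re}(\xi_r/z_r)=0$.

**Lemma III.3.** *If $2d\le R$, then for generic $z\in\mathbb T^R$, $B$ and $C$,*

$$G\in\ker f_*\ \text{ and }\ \mathrm{Re}(\xi_r/z_r)=0\text{ for all }r\quad\Longrightarrow\quad G=0. \tag{11}$$

*Proof:* Condition (11) says that a real analytic Jacobian on a connected parameter manifold has its largest possible rank, $R(2J+2K-1)$. One example therefore suffices.

The real functionals $F\mapsto\mathrm{Re}(u^TF(\zeta)w/\zeta)$, with $\zeta\in\mathbb T$ and $u,w$ arbitrary, have zero common kernel on $\mathsf F$. Since $\dim_{\mathbb R}\mathsf F=2d\le R$, some $R$ of them already have zero common kernel. Denote their parameters by $(z_r,u_r,w_r)$. After a small perturbation, the $z_r$ are distinct and the matrices $[u_r]$ and $[w_r]$ are regular. Lemma II.3 and (7) give the example. ∎

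Call $g=\sum_{l=0}^Rg_lx^l$ *self-inversive* if $g_l=\bar g_{R-l}$ for all $l$. Equivalently, $\overline{g(x)}=x^{-R}g(x)$ on $\mathbb T$.

Put $\chi=\prod_r(x-z_r)$. If $\tau^2=(-1)^R/\prod_rz_r$, then $\tau\chi$ is self-inversive. For any self-inversive $g$, the quotient $g/(\tau\chi)$ is real on $\mathbb T$ away from its poles. Letting $x\to z_r$ along $\mathbb T$ shows that, for distinct generators,

$$\mathrm{Re}\Big(z_r^{-1}\operatorname{Res}_{z_r}\frac{g}{\tau\chi}\Big)=0. \tag{12}$$

**Proposition III.4.** *Let $z\in\mathbb T^R$ have distinct entries, and let $m+n=I+1$. Assume that*

1. *$B_m$ and $C_n$ have rank $R$;*
2. *$B_{m-1}$ or $C_{n-1}$ has rank at least $R-1$;*
3. *the only $N\in\mathsf N$ with $\mathrm{Re}(N_{rr}/z_r)=0$ for all $r$ is $N=0$.*

*Then (1) is $\mathbb T^R$-unique, and Algorithm 1 computes it from exact data. Generically, the assumptions hold for $(m,n)=(\alpha_1,\beta_1)$ if $\alpha_1+\beta_1=I+1$, $\min(p,q)=1$ and $2d\le R$.*

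> **Algorithm 1.**
> 1. Read off $R$ as the rank of the block Hankel matrix, and compute a full rank factorization $\tilde B\tilde C^T$.
> 2. Write the solutions of (4) as $Y=Y_0+\sum_{k\ge1}t_kY_k$, with $Y_1,Y_2,\dots$ independent.
> 3. Expand $\det(x\,\mathrm{Id}-Y)=\chi_0+\sum_{k\ge1}t_k\chi_k$.
> 4. Find a nonzero $(\mu_k)_{k\ge0}$ for which $\sum_k\mu_k\chi_k$ is self-inversive. This is a real linear system. Set $t_k=\mu_k/\mu_0$.
> 5. Diagonalize $Y=QZQ^{-1}$. Take $B$ and $C$ from the first block rows of $\tilde BQ$ and $\tilde CQ^{-T}$.

*Proof:* By assumption 2, every $N\in\mathsf N$ has rank at most one. Hence

$$\det(x\,\mathrm{Id}-Z-N)=\chi(x)\Big(1-\sum_r\frac{N_{rr}}{x-z_r}\Big). \tag{13}$$

Take a $\mathbb T^R$-decomposition, with $N$ as in Lemma II.2. The left side of (13) is then $\hat\chi=\prod_s(x-\hat z_s)$, which has a nonzero self-inversive multiple $\hat\tau\hat\chi$. By (12), assumption 3 applies to $(\hat\tau/\tau)N$. Thus $N=0$, which proves uniqueness.

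For the algorithm, write $TY_0T^{-1}=Z+N_0$ and $TY_kT^{-1}=N_k$ for $k\ge1$. All $N_k$ lie in $\mathsf N$, so (13) justifies step 3. The polynomial $\tau\chi$ shows that step 4 has a solution. For any solution, put $N=\sum_{k\ge0}\mu_kN_k$. Then

$$\sum_k\mu_k\chi_k=\chi\Big(\mu_0-\sum_r\frac{N_{rr}}{x-z_r}\Big).$$

By (12) and assumption 3, $N=0$. Independence of $N_1,N_2,\dots$ forces $\mu_0\ne0$. Step 4 therefore yields $Y=T^{-1}ZT$, and step 5 recovers the terms.

For the generic statement, regularity gives assumption 1. It also gives $\operatorname{rank}B_{m-1}=R-p$ and $\operatorname{rank}C_{n-1}=R-q$, and hence assumption 2. For $N\in\mathsf N$, consider

$$G=B(x\,\mathrm{Id}-Z)^{-1}N(x\,\mathrm{Id}-Z)^{-1}C^T.$$

Partial fractions show that $G$ has the form (6) with $\xi_r=N_{rr}$. Since $BZ^kNZ^lC^T=0$ unless $k\ge m-1$ and $l\ge n-1$, we have $G=O(x^{-I-1})$. If $N=y\tilde y^T\ne0$, then $G$ is the outer product of the nonzero rational vectors $\sum_ry_rb_r/(x-z_r)$ and $\sum_r\tilde y_rc_r/(x-z_r)$, so $G\ne0$. Assumption 3 now follows from Lemma III.3. ∎

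For unit-modulus generators, the deterministic part of Theorem II.1 is the special case $\operatorname{rank}B_{m-1}=R$, in which $\mathsf N=\{0\}$.

### C. Complete Classification for Unit-Modulus Generators

**Theorem III.5.** *The decomposition (1) is $\mathbb T^R$-unique for generic $z\in\mathbb T^R$, $B$ and $C$ if and only if either $2d<R$, or $2d=R$ and one of the following holds:*

$$\min(J,K)=1,\qquad R=2K=(I-2)J+1,\qquad R=2J=(I-2)K+1. \tag{14}$$

*Proof:* Theorem III.2 with $\gamma=R$ settles the cases $2d<R$ and $2d>R$. Assume from now on that $2d=R$.

We have $R>J$, since otherwise $n_{j1}=n_{11}\ge1$ for all $j\le R$, which gives $d\ge R$. Likewise $R>K$.

Suppose that $\alpha_1+\beta_1=I+1$ and $p=1$. Then $2q=R=(\beta_1-1)K+q$, which forces $\beta_1=2$ and $q=K$. This is the second case of (14). Conversely, that case gives $\alpha_1+\beta_1=I+1$ and $p=1$. The third case corresponds in the same way to $q=1$. Proposition III.4 proves uniqueness in both cases.

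Next let $J=1$; the case $K=1$ is symmetric. Given a $\mathbb T^R$-decomposition, form $\hat H$, $\hat\chi$ and $\hat\tau$ as before, and put

$$G=\frac{\hat\tau\hat\chi}{\tau\chi}\,(H-\hat H)=O(x^{-I-1}).$$

Since $\hat\chi\hat H$ is polynomial, $G$ has poles only at the $z_r$, of order at most two. As $J=1$, it has the form (6), with $\xi_r=\operatorname{Res}_{z_r}\hat\tau\hat\chi/(\tau\chi)$. By (11) and (12), $G=0$. Hence $\hat H=H$. This function has $R$ distinct poles, so the decompositions coincide.

In all remaining cases $J,K\ge2$, and either $\alpha_1+\beta_1\ge I+2$ or $p,q\ge2$. In particular, $n_{12},n_{21}\ge1$. We show that uniqueness fails on a nonempty open set by constructing a fold of $f$.

*Step 1: Real generators.* There is a constant nonsingular matrix $L$ with

$$v\Big(\frac{t-\mathrm i}{t+\mathrm i}\Big)=(t+\mathrm i)^{1-I}Lv(t).$$

It therefore suffices to treat real generators. Near a list with distinct generators and regular factors, $f$ has constant rank. Locally it maps onto a manifold of real dimension $2R(J+K)-R$. The lists with real generators form a manifold of the same dimension. Let $f^{\mathbb R}$ be the restriction of $f$ to these lists.

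*Step 2: Points with a one-dimensional kernel.* Put

$$F_0=e_1e_2^T+x^{n_{21}-1}e_2e_1^T\in\mathsf F.$$

For $\omega=(\zeta,u,w)\in\mathbb R\times\mathbb C^J\times\mathbb C^K$ with $u^TF_0(\zeta)w\ne0$, define the real functional

$$\ell_\omega(F)=\mathrm{Im}\,\frac{u^TF(\zeta)w}{u^TF_0(\zeta)w},\qquad F\in\mathsf F.$$

If $F\notin\mathbb RF_0$, this is a nonzero rational function of the real coordinates of $\omega$. To see this, suppose that it vanishes identically. The quotient is then real and holomorphic in $(u,w)$, so it is independent of $(u,w)$. Hence $F=F_{12}F_0$, with $F_{12}$ real on $\mathbb R$. The degree bound on $F_{21}$ makes $F_{12}$ constant.

Choose

$$\omega_1=(1,\,e_1,\,e_1+e_2),\qquad\omega_2=(1,\,e_2,\,e_1+\mathrm ie_2).$$

Their functionals are independent. Since $\dim_{\mathbb R}\mathsf F=R$, any $R-2$ or fewer functionals have a common zero outside $\mathbb RF_0$. We can thus choose $\omega_3,\dots,\omega_R$ successively, with first coordinates different from $1$, so that any $R-1$ of the functionals $\ell_r=\ell_{\omega_r}$ are independent.

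Their common kernel is $\mathbb RF_0$. They satisfy a unique real relation $\sum_r\lambda_r\ell_r=0$ with $\lambda_1=1$, and all $\lambda_r$ are nonzero. These properties persist under small perturbations, and $\lambda$ varies continuously.

Perturb the $\omega_r=(z_r,u_r,w_r)$ so that the $z_r$ are distinct and $[u_r]$, $[w_r]$ are regular. Rescale $u_r$ so that $u_r^TF_0(z_r)w_r=1$. Lemma II.3 provides $B,C,D,E$. By (7), the kernel of $f_*^{\mathbb R}$ is spanned over $\mathbb R$ by $G_0=D^{-1}F_0E^{-T}$, for which all $\xi_r=1$.

*Step 3: A normal direction.* Applying the relation to $F$ and to $\mathrm iF$ gives $\sum_r\lambda_ru_r^TF(z_r)w_r=0$ for all $F\in\mathsf F$. Therefore

$$\Phi(x)=\sum_r\frac{\lambda_ru_rw_r^T}{x-z_r}$$

satisfies $\Phi_{jk}=O(x^{-n_{jk}-1})$. Put $P=D^T\Phi E$. By (5) and the behavior of $D,E$ at infinity, $P$ is a polynomial matrix of degree at most $I-1$, and

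$$b_r^TP(z_r)=0,\qquad P(z_r)c_r=0,\qquad b_r^TP'(z_r)c_r=\lambda_r. \tag{15}$$

Because of the degree bound, $\varphi(\mathcal X)=\mathrm{Im}\sum_rb_r^TP(z_r)c_r$ is a real linear function of the tensor. Since the $\lambda_r$ are real, (15) shows that our point is critical for $\varphi\circ f^{\mathbb R}$.

*Step 4: The second derivative.* Write $G_0$ as in (6), and follow the curve

$$t\mapsto\big(z_r+t,\ (b_r+t\dot b_r)(c_r+t\dot c_r)^T\big)_{r=1}^R.$$

Along it, $\varphi\circ f=t^2\,\mathrm{Im}\sum_rh_r+O(t^3)$ as $t\to0$, where

$$h_r=b_r^TP_2c_r+\dot b_r^TP_1c_r+b_r^TP_1\dot c_r+\dot b_r^TP_0\dot c_r$$

and $P_0,P_1,P_2$ are the first Taylor coefficients of $P$ at $z_r$.

By (15), $\Psi=P^TG_0$ has a simple pole at $z_r$. Its residue is $yc_r^T$, where $y=P_1^Tb_r+P_0^T\dot b_r$ and $c_r^Ty=\lambda_r$. Its constant term $\Psi_0$ satisfies

$$c_r^T\Psi_0=\big(b_r^TP_2c_r+\dot b_r^TP_1c_r\big)c_r^T+\lambda_r\dot c_r^T.$$

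Hence $\operatorname{Res}_{z_r}\operatorname{tr}\Psi^2=2c_r^T\Psi_0y=2\lambda_rh_r$.

We also have $\Psi=E^T(\Phi^TF_0)E^{-T}$. With $\nu_{rs}(x)=u_r^TF_0(x)w_s$, this gives

$$\operatorname{tr}\Psi^2=\sum_{r,s}\frac{\lambda_r\lambda_s\,\nu_{rs}(x)\nu_{sr}(x)}{(x-z_r)(x-z_s)}.$$

Taking the residue at $z_1$ yields

$$h_1=\nu_{11}'(z_1)+\sum_{s\ge2}\frac{\lambda_s\,\nu_{1s}(z_1)\nu_{s1}(z_1)}{z_1-z_s}.$$

Let the perturbation in Step 2 tend to zero. Then $\nu_{12}(z_1)\nu_{21}(z_1)\to\mathrm i$ and $z_1-z_2\to0$, while $\lambda_2$ has a nonzero real limit. All other terms stay bounded. Thus $\mathrm{Im}\,h_1\ne0$ for a sufficiently small perturbation.

If $\mathrm{Im}\sum_rh_r=0$, replace $b_1$ by $b_1/2$. The denominators are unchanged, the kernel is still $\mathbb RG_0$, and $P$ satisfies (15) with $\lambda_1/2$ in place of $\lambda_1$. In the representation (6) of $G_0$, both $\xi_1$ and $\dot c_1$ double. Along the corresponding curve, the first term contributes $2h_1$ instead of $h_1$. We may therefore assume that $\varphi\circ f^{\mathbb R}$ has nonzero second derivative in the kernel direction.

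*Step 5: The fold.* Since $f^{\mathbb R}_*$ has corank one, there are local coordinates in which $f^{\mathbb R}(s,y)=(g(s,y),y)$, with $s\in\mathbb R$ and $g_s(0)=0$. By the chain rule, $(\varphi\circ f^{\mathbb R})_{ss}(0)$ is a multiple of $g_{ss}(0)$. Step 4 thus gives $g_{ss}(0)\ne0$.

For small $y$, the function $g(\cdot,y)$ has a nondegenerate extremum near $0$. Every sufficiently nearby point with $g_s\ne0$ therefore shares its image with a second nearby point. The generators are distinct, so these two lists are not permutations of each other. Uniqueness fails on a nonempty open set. ∎

Table I compares Theorem III.5 with (3) and with the parameter count $R(2J+2K-1)\le2IJK$.

**TABLE I.** Largest $R$ allowed by each condition, for unit-modulus generators.

| $(I,J,K)$ | (3,3,2) | (3,3,3) | (5,5,5) | (7,7,7) | (9,9,9) | (7,2,2) | (64,2,2) | (3,50,50) |
|---|---|---|---|---|---|---|---|---|
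| Condition (3) | 3 | 3 | 10 | 21 | 36 | 6 | 64 | 50 |
| Theorem III.5 (exact) | **4** | **4** | **12** | **24** | **40** | **7** | **73** | **55** |
| Parameter count | 4 | 4 | 13 | 25 | 41 | 8 | 73 | 75 |

For fixed $J,K$ and large $I$, the exact bound grows as $IJK/(J+K-\tfrac12)$, whereas (3) grows as $IJK/(J+K)$. For $J=1$, the inequality $2d<R$ is the bound of [6]. The last column of the table shows that counting parameters can substantially overestimate the answer when $J,K>1$.

## IV. Applications

### A. Uniform Linear Arrays

In the DS-CDMA model of [1, Section VI-A], $I$ is the number of antennas, $J$ the spreading length and $K$ the number of symbols. The generators lie on $\mathbb T$. With generic codes and symbols, Theorem III.5 gives the exact number of identifiable users.

Theorem III.2 also covers weaker information. If the generators only share an unknown modulus, then $\gamma=R+1$, and $2d+1<R$ suffices. If at least $S$ generators are undamped and the others are arbitrary, then $\gamma=2R-S$, and $S>2d$ suffices.

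### B. MIMO OFDM with Carrier Frequency Offset

In the model of [1, Section VII], there are $I$ subcarriers, $J$ receive antennas, $K$ frames and $N_u$ users. The $R=IN_u$ generators are $e^{\mathrm i(\phi_u+2\pi l/I)}$, where $0\le l<I$ and $|\phi_u|<\pi/I$. The possible generator vectors form a semialgebraic set of dimension $N_u$.

Model the channel and symbol factors as generic, and let the offsets be distinct. Theorem III.2 gives uniqueness when $N_u<2(R-d)$.

For example, take $I=64$, $J=4$ and $N_u=3$, so that $R=192$. Condition (3) requires $K\ge12$. For $K=10$ we have $d=128$, and uniqueness holds for all distinct offsets. For $K=9$ we have $d=192$, and uniqueness generically fails. The minimum number of frames is therefore ten.

## V. Conclusion

For generators confined to a semialgebraic set of dimension $\gamma$, and generic remaining factors, the uniqueness threshold is $\gamma=2(R-d)$. Without a constraint this gives the bound of Sørensen and De Lathauwer. For unit-modulus generators we have decided generic uniqueness in every format, including the case of equality.

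Two questions remain. We have not treated the equality $\gamma=2(R-d)$ with $d>0$ for general constraint sets. Also, Algorithm 1 covers only part of the new range, and we do not give an efficient algorithm for the rest.
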